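# Policy Gradient Methods for Noisy Linear Systems with Convex Costs: A Gaussian Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy gradient methods over affine feedback policies for noisy linear systems with general convex costs. Here the optimal control is typically nonlinear, there is no Riccati equation, and the policy class is not closed under policy improvement. We prove that under Gaussian noise every stationary point is nevertheless a best policy in the class. The policy gradient method finds such a policy from any initialization, with known or unknown parameters, and its complexity is polynomial in the horizon, the initial cost and the model parameters. We also prove the converse. For every other sub-Gaussian noise law, smooth strongly convex costs can produce spurious local minima, and finding the best affine policy is NP-hard. Global linear convergence persists when the product of two distances is small: that of the cost from a quadratic and that of the noise from a Gaussian. The results apply to optimal liquidation in a limit order book of general shape.

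## 1 Introduction

The Linear Quadratic Regulator (LQR) is the main test case for the theory of reinforcement learning in continuous control. Its cost is not convex in the feedback gain, yet Fazel, Ge, Kakade and Mesbahi [6] showed that gradient descent on the gain finds the global optimum. Hambly, Xu and Yang [10] proved the corresponding result for noisy dynamics over a finite horizon.

However, the appeal of a model-free method is that it can be run unchanged when the problem is not linear-quadratic. In [10, Section 5.2] a linear policy is trained on the cost of trading against a limit order book, which is convex but not quadratic. It outperforms the fitted LQR solution. This led the authors to conjecture that the method is globally convergent for a larger class of models.

The known proofs do not extend to such problems. They rely either on closure of the policy class under policy improvement, or on convexity of the cost in the covariance matrices. Both fail for simple convex costs. The minimizer in $u$ of $u^4+(x+u)^2$ is not affine in $x$, and for a centered Gaussian variable $\mathbb E|x|$ is strictly concave in the variance.

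**Our Contributions.** We settle the question for linear dynamics and convex costs by determining exactly which noise laws allow a general guarantee.

1. *Gaussian noise.* For arbitrary convex costs, every stationary point is optimal among all affine policies, including those with memory (Theorem 3.1). The exact and sample-based methods converge globally with polynomial complexity (Theorems 3.2 and 4.1). The costs need not be close to quadratic. For the sample-based method they need not be differentiable. An infinite horizon version is Theorem 4.6.
2. *Every other noise law.* There are spurious local minima with two states, one control and two periods. In general dimension the problem is NP-hard, even with a known model (Theorem 5.1).
3. *The intermediate regime.* For smooth strongly convex costs, global linear convergence holds whenever (distance of the cost from a quadratic) × (distance of the noise from a Gaussian) is small (Theorem 3.2(b)). The LQR is the case in which the first factor vanishes.

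The positive results rest on one construction. We run a competing policy on the same noise and regress its deviation from our feedback law on our own state. The regression coefficients define a direction in policy space. To first order, this direction moves our trajectory towards the competitor's, up to an error that is uncorrelated with the current state. A quadratic cost does not see such an error. Under Gaussian noise the error is independent of the state, so no cost sees it.

Throughout, optimality means optimality among affine policies. Nonlinear dynamics are covered only approximately, in Remark 4.5.

### 1.1 Related Work

**Policy Gradient Methods for LQR Problems.** Following [6], derivative-free rates were sharpened in [16]. Convex liftings explain the benign landscape of many $\mathcal H_2$ and $\mathcal H_\infty$ problems [24], and spurious local minima were recently excluded for full-order LQG control [25]. These results all use the quadratic structure. Nearly linear dynamics with quadratic costs are treated in [11, 20], starting from the solution of a nearby LQR.

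**Beyond the LQR.** Bhandari and Russo [4] prove global optimality under closure, and show that local minima can be spurious without it. The paper [5] obtains polynomial dependence on the horizon for several problems whose policy class contains the optimal control. In [21] the search runs over general feedback functions and converges to a stationary point. Convergence to the best policy of a restricted class is derived in [23] from a gradient dominance assumption. We prove such a property for a class that neither is closed nor contains the optimum. The hardness result of [17] concerns a single gain shared by noiseless time-varying dynamics. Ours has unconstrained gains, and its source is the noise law.

**Affine Policies with Memory.** With a known model, optimizing over affine functions of past disturbances is a convex problem [1, 8]. In covariance steering, memoryless affine feedback attains the same value [15], and Kumagai and Oguri [14] extended this to chance constraints. These are the closest structural results to ours. They compare optimal values, whereas we control every stationary point of the memoryless problem and the path of gradient descent. Our regression step is a first-order relative of Markovian projection [9], and the inequality it gives is of the invex type introduced by Hanson [12].

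**Organization and Notation.** Section 2 sets up the problem. Sections 3 and 4 treat known and unknown parameters, and Section 5 proves the converse. Technical proofs are in Appendix A. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tuple of matrices. The operator norm is $\|\cdot\|$, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

## 2 Problem Set-up

The state $x_t\in\mathbb R^d$ and control $u_t\in\mathbb R^k$ satisfy
$$x_0=\mathbb Ex_0+W_0\xi_0,\qquad x_{t+1}=Ax_t+Bu_t+W\xi_{t+1},\quad t=0,\dots,T-1,\tag{2.1}$$
with $W_0,W\in\mathbb R^{d\times d}$. Put $z_t=(x_t,u_t)$ for $t<T$, $z_T=x_T$ and $z=(z_0,\dots,z_T)$. The cost of a control is
$$J(u)=\sum_{t=0}^T\mathbb E\,c_t(z_t).\tag{2.2}$$
The policies we optimize over are
$$u_t=-K_t\bar x_t,\qquad \bar x_t=(x_t,1),\qquad K_t\in\mathbb R^{k\times(d+1)}.\tag{2.3}$$
We write $K=(K_0,\dots,K_{T-1})$, $C(K)$ for the cost of (2.3), and $C^*=\inf_KC(K)$. Let $K_t^x$ be the first $d$ columns of $K_t$, and $\Sigma_t=\mathbb E[\bar x_t\bar x_t^\top]$. A control is *affine with memory* if each $u_t$ is an affine function of $(\xi_0,\dots,\xi_t)$. This includes (2.3) and every affine feedback of the state history.

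**Assumption 2.1 (Noise).** The coordinates of $\xi=(\xi_0,\dots,\xi_T)$ are IID. Their law $\nu$ has mean zero and variance one, and $\int e^{sx}\nu(dx)\le e^{\kappa^2s^2/2}$ for all real $s$.

Convexity is needed only in the directions that the controller can influence. Let $\mathcal X_0=\{0\}$ and $\mathcal X_{t+1}=A\mathcal X_t+\operatorname{range}B$. Set $\mathcal Z_t=\mathcal X_t\times\mathbb R^k$ for $t<T$, and $\mathcal Z_T=\mathcal X_T$. Two trajectories driven by the same noise satisfy $z_t'-z_t\in\mathcal Z_t$.

**Assumption 2.2 (Cost).** Each $c_t$ is Borel measurable and convex on every translate of $\mathcal Z_t$. For some $\beta>0$ and $p\ge1$, $|c_t(z)|\le\beta(1+|z|)^p$.

Differentiability, the gradient $\nabla c_t\in\mathcal Z_t$, $L$-smoothness (an $L$-Lipschitz gradient) and $\mu$-strong convexity all refer to the restrictions of $c_t$ to these translates. The rates require the analogue of positive definite noise and cost matrices.

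**Assumption 2.3 (Non-degeneracy).** For some $\sigma,\alpha>0$, we have $W_0W_0^\top\succeq\sigma^2I$, $WW^\top\succeq\sigma^2I$, and $c_t(z)\ge\alpha|z|-\beta$.

The following estimates are proved in Appendix A.1.

**Lemma 2.4.** *Under Assumption 2.2, for all $z$ and all $y\in\mathcal Z_t$,*
$$|c_t(z+y)-c_t(z)|\le2^{p+1}\beta(1+|z|+|y|)^{p-1}|y|.\tag{2.4}$$
*Under Assumption 2.1, there is an absolute constant $c$ such that every random vector $Y$ that is affine in $\xi$ satisfies*
$$\|Y\|_q\le c\kappa\sqrt q\,\|Y\|_2\quad(q\ge2),\qquad\|Y\|_2\le4c^2\kappa^2\|Y\|_1.\tag{2.5}$$

### 2.1 Application: Liquidation in a General Order Book

Let the state be $(y_t,q_t)$. Here $y_t$ is a Gaussian autoregressive vector of market factors that the trader does not affect. The inventory obeys $q_{t+1}=q_t-u_t$, possibly with Gaussian execution noise. Let $P_t(y,v)$ be the price received for the $v$-th share sold. We assume only that it is measurable, has polynomial growth, and is non-increasing in $v$. Following [10, Section 5.2], take $\phi>0$ and
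$$c_t=\phi\,(q-u)^2-\int_0^uP_t(y,v)\,dv,\qquad c_T=-\int_0^qP_T(y,v)\,dv.$$
These costs are convex in $(q,u)$. Hence Assumption 2.2 holds however nonlinearly price and depth depend on $y$. This covers linear temporary impact [3], power-law impact [2], and a book with discrete price levels.

If $P_t$ is continuous in $v$, Theorem 3.1 applies without execution noise. The sample complexity bound applies if the noise is non-degenerate and $|P_t(y,v)-P_t(y,0)|\ge a|v|-a'$ for some $a,a'>0$. Indeed, Assumption 2.3 then holds after adding a polynomial in $|y|$ to $c_t$, which shifts $C$ by a constant.

## 3 Exact Gradient Methods with Known Parameters

We call $K$ *stationary* if $\liminf_{s\downarrow0}(C(K+s\Delta)-C(K))/s\ge0$ for every $\Delta$. Local minimizers and zeros of $\nabla C$ are stationary.

**Theorem 3.1 (Global Optimality of Stationary Points).** *Let $\nu$ be Gaussian and let Assumption 2.2 hold. Suppose that either the $c_t$ are differentiable, or $W_0$ and $W$ are invertible. Then every stationary $K$ satisfies $C(K)\le J(u')$ for every affine control $u'$ with memory. In particular $C(K)=C^*$.*

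**Exact Gradient Descent.** From an arbitrary $K^0$, consider
$$K^{n+1}=K^n-\eta\nabla C(K^n).\tag{3.1}$$
The letter $h$ denotes a polynomial in
$$T,\ d,\ k,\ \|B\|,\ \kappa,\ 1/\sigma,\ 1/\alpha,\ \beta,\ |C(K^0)|,$$
and also in $L$ and $1/\mu$ when these are assumed. Its degree and coefficients depend only on $p$, and it may change between statements. We write $X\lesssim Y$ for $X\le hY$.

Let $\mathsf w$ be the 2-Wasserstein distance from $\nu$ to the standard Gaussian law. Let $\ell\in[0,\infty]$ be such that each $\nabla c_t$ is, on the whole space, the sum of a linear map and an $\ell$-Lipschitz map. Quadratic costs have $\ell=0$. We set $\ell\mathsf w=0$ when $\mathsf w=0$.

**Theorem 3.2 (Global Convergence).** *Let Assumptions 2.1–2.3 hold and let the $c_t$ be $L$-smooth. There is a polynomial $h$ such that the following hold for $0<\eta\le1/h$.*

*(a) If $\nu$ is Gaussian, then $C(K^N)-C^*\le h/(\eta N)$.*

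*(b) If the $c_t$ are $\mu$-strongly convex and $\ell\mathsf w\le1/h$, then*
$$C(K^N)-C^*\le(1-\eta/h)^N\,\big(C(K^0)-C^*\big).$$

The proofs use a descent direction built by regression, a perturbation analysis on a sublevel set, and the resulting gradient dominance.

### 3.1 Regularity of the Problem and a Descent Direction

For $v=(v_0,\dots,v_{T-1})$, let $\mathcal G_Kv=(y_0,\dots,y_T)$ be the closed-loop response to adding $v$ to the control:
$$y_0^x=0,\qquad y_t^u=-K_t^xy_t^x+v_t,\qquad y^x_{t+1}=Ay_t^x+By_t^u.\tag{3.2}$$
Let $z$ be the trajectory of $K$, and $z'$ the trajectory of another control $u'$ under the same noise. Subtracting the dynamics gives
$$z'-z=\mathcal G_Kv,\qquad v_t=u_t'+K_t\bar x_t'=(u'_t-u_t)+K_t^x(x'_t-x_t).\tag{3.3}$$
If $u'$ is generated by $K+\Delta$, then $v=-\Delta\bar x'$, where $\Delta\bar x'$ denotes $(\Delta_t\bar x'_t)_{t<T}$. So the derivative of $z$ in the direction $\Delta$ is $-\mathcal G_K(\Delta\bar x)$.

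By (2.4), $C$ is locally Lipschitz. If the $c_t$ are differentiable, dominated convergence shows that $C$ is continuously differentiable. Writing $\nabla c(z)=(\nabla c_t(z_t))_t$, we have
$$\langle\nabla C(K),\Delta\rangle=-\mathbb E\big\langle\nabla c(z),\mathcal G_K(\Delta\bar x)\big\rangle.\tag{3.4}$$

Now fix an affine control $u'$ with memory, and regress $v_t$ on $\bar x_t$. With $\Sigma_t^+$ the pseudo-inverse, define
$$V_t(K)=-\mathbb E[v_t\bar x_t^\top]\,\Sigma_t^+,\qquad\rho_t=v_t+V_t\bar x_t,\qquad e=\mathcal G_K\rho.\tag{3.5}$$
The residual satisfies $\mathbb E[\rho_t\bar x_t^\top]=0$. The direction $V$ does not depend on the costs. It is used only in the analysis.

**Lemma 3.3 (Orthogonality).** *Let Assumptions 2.1 and 2.2 hold. Then $\mathbb E[e_t\bar x_t^\top]=0$ for every $t$. If the $c_t$ are differentiable and $\mu$-strongly convex with $\mu\ge0$, then*
$$\langle\nabla C(K),V\rangle\le J(u')-C(K)-\frac\mu2\|z'-z\|_2^2-\mathcal E,\qquad\mathcal E:=\sum_{t=0}^T\mathbb E\langle\nabla c_t(z_t),e_t\rangle.\tag{3.6}$$
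*If $\nu$ is Gaussian, then $\mathcal E=0$.*

*Proof.* We use induction, starting from $e_0^x=0$. Suppose $\mathbb E[e_t^x\bar x_t^\top]=0$ for some $t<T$. Since $e_t^u=-K_t^xe_t^x+\rho_t$, we get $\mathbb E[e_t\bar x_t^\top]=0$. Next, $\bar x_{t+1}$ is a linear function of $\bar x_t$ plus $(W\xi_{t+1},0)$. The last vector is centered and independent of $e_t$, which depends only on $\xi_0,\dots,\xi_t$. Hence $\mathbb E[e_t\bar x_{t+1}^\top]=0$. As $e^x_{t+1}=Ae^x_t+Be_t^u$, the induction is complete.

By (3.3) and (3.5), $-\mathcal G_K(V\bar x)=\mathcal G_K(v-\rho)=z'-z-e$. Thus (3.4) gives
$$\langle\nabla C(K),V\rangle=\mathbb E\langle\nabla c(z),z'-z\rangle-\mathcal E.$$
Since $z_t'-z_t\in\mathcal Z_t$, convexity yields (3.6).

If $\nu$ is Gaussian, then $(e_t,x_t)$ is jointly Gaussian, being affine in $\xi$. We have shown that $e_t$ is centered and uncorrelated with $x_t$. It is therefore independent of $x_t$, and so of $z_t$. Each term of $\mathcal E$ vanishes. ∎

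**Lemma 3.4 (Non-smooth Costs).** *Let $\nu$ be Gaussian and let $W_0,W$ be invertible. For small $s\ge0$, let $K(s)$ solve $\dot K(s)=V(K(s))$ with $K(0)=K$. Then, for all costs satisfying Assumption 2.2,*
$$C(K(s))\le e^{-s}C(K)+(1-e^{-s})J(u'),\tag{3.7}$$
$$\limsup_{s\downarrow0}\frac{C(K+sV(K))-C(K)}s\le J(u')-C(K).\tag{3.8}$$

*Proof.* Every $x_t$ has a positive definite covariance, so $\Sigma_t$ is invertible. Hence $V$ is smooth and the curve exists. For differentiable costs, (3.6) gives $\frac d{ds}C(K(s))\le J(u')-C(K(s))$, which integrates to (3.7).

In general, apply this to the costs $\mathbb E\,c_t(z+\tau\gamma_t)$, where $\gamma_t$ is a standard Gaussian vector in $\mathcal Z_t$. These are differentiable and satisfy Assumption 2.2 with a larger $\beta$. The curve does not depend on $\tau$, and (2.4) allows us to let $\tau\downarrow0$ in (3.7). Finally, (3.8) follows because $K(s)=K+sV(K)+O(s^2)$ and $C$ is locally Lipschitz. ∎

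*Proof of Theorem 3.1.* Suppose $J(u')<C(K)$. By (3.6) in the first case and (3.8) in the second, $V(K)$ is a direction of strict first-order descent. So $K$ is not stationary. ∎

Since one curve serves all costs at once, the argument also handles constraints.

**Corollary 3.5 (Constraints).** *In the setting of Lemma 3.4, consider minimizing $C$ subject to $C_j(K)\le b_j$. Suppose each $C_j$ has the form (2.2) and satisfies Assumption 2.2. Then every local minimizer is global.*

*Proof.* Let $K,K'$ be feasible with $C(K')<C(K)$, and let $u'$ be generated by $K'$. Applying (3.7) to $C$ and to each $C_j$ shows that $K(s)$ is feasible and strictly better than $K$ for all small $s>0$. ∎

### 3.2 Perturbation Analysis

Let $\mathcal S=\{K:C(K)\le C(K^0)+1\}$. The next lemma avoids products of norms over time, and hence factors exponential in $T$. The reason is that the noise already excites the closed loop at every time and in every direction, so the cost bounds the response to a perturbation. The proof is in Appendix A.2.

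**Lemma 3.6 (Perturbation Bounds).** *Let Assumptions 2.1–2.3 hold. Then $\mathcal S$ is compact, so a minimizer $K^*$ exists. There is $r_0\in(0,1]$ with $1/r_0\lesssim1$ such that the following hold on $\mathcal S^+=\{K:\operatorname{dist}(K,\mathcal S)\le r_0\}$.*

1. *$\|z\|_2$, $\|\mathcal G_K\|$, $\|\Sigma_t^{-1}\|$ and $|K|$ are $\lesssim1$.*
2. *The function $C$, and the field $V$ defined with the control of $K^*$, are bounded and Lipschitz with constants $\lesssim1$.*
3. *If the $c_t$ are $L$-smooth, the same is true of $\nabla C$.*

From now on, $u'$ is the control of $K^*$ and $z^*$ is its trajectory.

**Lemma 3.7 (Gradient Dominance).** *Let $K\in\mathcal S$. Under the hypotheses of Theorem 3.2(a), $C(K)-C^*\lesssim|\nabla C(K)|$. Under those of Theorem 3.2(b), with $h$ large enough, $C(K)-C^*\lesssim|\nabla C(K)|^2$.*

*Proof.* The first claim follows from (3.6) with $\mathcal E=0$ and $|V|\lesssim1$.

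For the second, put $R=\|z^*-z\|_2$ and $\Delta=K^*-K$. By (3.3), $\|v\|_2\lesssim R$. The vector $-V_t\bar x_t$ is an orthogonal projection of $v_t$, and $v=-\Delta\bar x^*$. The bound on $\Sigma_t^{-1}$, used at $K$ and at $K^*$, therefore gives $|V|\lesssim R$ and $|\Delta|\lesssim R$. Moreover
$$v_t=-\Delta_t\bar x_t-\Delta_t^x(x_t^*-x_t),$$
and the first term leaves no regression residual. Hence $\|\rho\|_2\le|\Delta|R$, and the error is of second order:
$$\|e\|_2\lesssim R^2.$$

Write $\nabla c_t$ as an affine map plus an $\ell$-Lipschitz map $F_t$ with $F_t(0)=0$. (If $\mathsf w=0$, then $\mathcal E=0$ and this step is not needed.) By Lemma 3.3 the affine part contributes nothing, so $\mathcal E=\sum_t\mathbb E\langle F_t(z_t),e_t\rangle$.

Couple each coordinate of $\xi$ optimally with a standard Gaussian variable, independently across coordinates. For $Y$ affine in $\xi$, let $\tilde Y$ be the same affine function of the Gaussian variables. Then $\tilde Y$ has the same first and second moments as $Y$, and $\|Y-\tilde Y\|_2\le\mathsf w\|Y\|_2$. In particular $\tilde e_t$ is centered and independent of $\tilde z_t$, so $\mathbb E\langle F_t(\tilde z_t),\tilde e_t\rangle=0$. Subtracting these terms,
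$$|\mathcal E|\le\ell\|z-\tilde z\|_2\|e\|_2+\ell\|\tilde z\|_2\|e-\tilde e\|_2\le2\ell\mathsf w\|z\|_2\|e\|_2\lesssim\ell\mathsf wR^2.$$
Thus $|\mathcal E|\le\mu R^2/4$ when $\ell\mathsf w\le1/h$ with $h$ large enough. Since $|V|\lesssim R$, (3.6) gives
$$C(K)-C^*\le|V|\,|\nabla C(K)|-\frac\mu4R^2\lesssim|\nabla C(K)|^2.\qquad∎$$

### 3.3 Convergence and Complexity Analysis

If $\nabla F$ is $(1/\eta)$-Lipschitz on the segment from $K$ to $K-\eta g$, the usual quadratic upper bound gives
$$F(K-\eta g)\le F(K)-\frac\eta2|\nabla F(K)|^2+\frac\eta2|g-\nabla F(K)|^2.\tag{3.9}$$

*Proof of Theorem 3.2.* Let $a_n=C(K^n)-C^*$ and suppose $K^n\in\mathcal S$. By Lemma 3.6, for $\eta\le1/h$ the step has length at most $r_0$ and (3.9) applies. So $a_{n+1}\le a_n-\frac\eta2|\nabla C(K^n)|^2$, and in particular $K^{n+1}\in\mathcal S$.

In case (a), Lemma 3.7 gives $a_{n+1}\le a_n-\eta a_n^2/h$. Hence $1/a_{n+1}\ge1/a_n+\eta/h$ as long as $a_{n+1}>0$, which proves the claim. In case (b) it gives $a_{n+1}\le(1-\eta/h)a_n$. ∎

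## 4 Sample-based Policy Gradient Method with Unknown Parameters

The learner now knows neither the dynamics nor the cost functions. It can run a policy and observe the total cost of the trajectory. We use the one-point estimator of [6, 7], perturbing all periods at once. Let $D=Tk(d+1)$.

**Algorithm 1 (Policy Gradient from Cost Samples).** Input: $K^0$, step size $\eta$, radius $r$, batch size $m$. For $n=0,\dots,N-1$:

1. Draw $U^1,\dots,U^m$ independently and uniformly from the sphere of radius $r$ in $\mathbb R^D$.
2. Run each policy $K^n+U^i$ once, with fresh noise, and record its total cost $\hat c^{\,i}$.
3. Set $\hat g^n=\frac{D}{mr^2}\sum_{i}\hat c^{\,i}U^i$ and $K^{n+1}=K^n-\eta\hat g^n$.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold and let $\epsilon,\delta\in(0,1/2)$. In each case below one can choose $\eta,r,m,N$, using only $\epsilon$, $\delta$ and an upper bound for a polynomial $h$, so that $C(K^N)-C^*\le\epsilon$ with probability at least $1-\delta$.*

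*(a) If $\nu$ is Gaussian, the number of trajectories is $Nm\lesssim\epsilon^{-6}\log^{p+1}\frac1{\epsilon\delta}$. No differentiability is required.*

*(b) Under the hypotheses of Theorem 3.2(b), $Nm\lesssim\epsilon^{-2}\log^{p+2}\frac1{\epsilon\delta}$.*

We first analyze the smoothed cost and the estimator, and then prove the theorem.

### 4.1 Smoothing and Gradient Estimation

Let $C_r(K)=\mathbb E\,C(K+rY)$ with $Y$ uniform in the unit ball, and assume $r\le r_0/2$. By [7, Lemma 2.1],
$$\nabla C_r(K)=\frac D{r^2}\mathbb E[C(K+U)U],\tag{4.1}$$
where $U$ is uniform on the sphere of radius $r$. Thus $\hat g^n$ is an unbiased estimate of $\nabla C_r(K^n)$.

**Lemma 4.2.** *Within distance $r_0/2$ of $\mathcal S$, we have $|C_r-C|\lesssim r$ and $|\nabla C_r|\lesssim1$, and $\nabla C_r$ has Lipschitz constant $\lesssim1/r$. If $\nu$ is Gaussian and $K\in\mathcal S$, then*
$$C_r(K)-C^*\lesssim|\nabla C_r(K)|+r.$$

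*Proof.* The first three claims follow from (4.1) and the Lipschitz bound on $C$. By Rademacher's theorem, $C$ is almost surely differentiable at $K'=K+rY$, and $\nabla C_r(K)=\mathbb E\nabla C(K')$. At such points (3.8) and Lemma 3.6 give
$$C(K')-C^*\le-\langle\nabla C(K'),V(K')\rangle\le-\langle\nabla C(K'),V(K)\rangle+hr.$$
Take expectations and use $|V(K)|\lesssim1$. ∎

**Lemma 4.3.** *Let $\zeta>0$ and $q=2+\log(N/\delta)$. There is a polynomial $h$ with the following property. If $K^n\in\mathcal S$ and $m\ge hq^{p+1}/(r\zeta)^2$, then, conditionally on the past, $|\hat g^n-\nabla C_r(K^n)|\le\zeta$ with probability at least $1-\delta/N$.*

*Proof.* The perturbed policies lie in $\mathcal S^+$. Assumption 2.2, (2.5) and Lemma 3.6 give $\|\hat c^{\,i}\|_q\lesssim q^{p/2}$. Independent centered real random variables satisfy $\|\sum_iX_i\|_q^2\le(q-1)\sum_i\|X_i\|_q^2$ for $q\ge2$ [22]. Applying this to each coordinate yields
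$$\|\hat g^n-\nabla C_r(K^n)\|_q\lesssim\frac{q^{(p+1)/2}}{r\sqrt m}.$$
By Markov's inequality, the error exceeds $\exp(1)$ times this norm with probability at most $\exp(-q)\le\delta/N$. ∎

### 4.2 Proof of Theorem 4.1

Choose $m$ as in Lemma 4.3. With probability at least $1-\delta$, its conclusion holds at every step $n<N$ for which $K^n\in\mathcal S$. We work on this event, and show along the way that all iterates lie in $\mathcal S$.

(a) Fix $h\ge2/r_0$ that bounds all constants in Lemma 4.2. Set
$$r=\frac\epsilon{8h},\qquad\zeta=\frac r2,\qquad\eta=\frac rh,\qquad a_n=C_r(K^n)-C^*.$$
If $K^n\in\mathcal S$, the step has length at most $\eta(h+\zeta)\le r_0/2$. So (3.9) applies to $C_r$.

If $a_n\ge\epsilon/4$, Lemma 4.2 gives $|\nabla C_r(K^n)|\ge a_n/(2h)\ge2\zeta$, and hence
$$a_{n+1}\le a_n-\frac{3\eta}8|\nabla C_r(K^n)|^2\le a_n-\frac{\eta a_n^2}{11h^2}.\tag{4.2}$$
If $a_n<\epsilon/4$, then $a_{n+1}\le a_n+\eta\zeta^2/2\le\epsilon/2$. In both cases $a_{n+1}\le\max\{a_n,\epsilon/2\}$. By induction $a_{n+1}\le\max\{a_0,\epsilon/2\}$, and since $|C_r-C|\le\epsilon/8$ this gives $K^{n+1}\in\mathcal S$.

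By (4.2), $1/a_n$ grows by at least $\eta/(11h^2)$ per step until $a_n<\epsilon/4$. This happens within $N=\lceil44h^2/(\eta\epsilon)\rceil\lesssim\epsilon^{-2}$ steps, and afterwards $a_n\le\epsilon/2$. Thus $C(K^N)-C^*\le\epsilon$. Finally $m\lesssim\epsilon^{-4}q^{p+1}$.

(b) Fix $h\ge2/r_0$ that bounds the constants in Lemmas 3.6 and 3.7. Set
$$\zeta^2=\frac\epsilon{8h},\qquad r=\frac\zeta h,\qquad\eta=h^{-2},\qquad a_n=C(K^n)-C^*.$$
On $\mathcal S$ we have $|\nabla C_r-\nabla C|\le hr$, so $|\hat g^n-\nabla C(K^n)|\le2\zeta$. The step has length at most $r_0$. By (3.9) and Lemma 3.7,
$$a_{n+1}\le\Big(1-\frac\eta{2h}\Big)a_n+\frac\eta{2h}\cdot\frac\epsilon2.$$
So the iterates stay in $\mathcal S$, and $a_N\le\epsilon$ for some $N\lesssim\log(1/\epsilon)$. Here $m\lesssim\epsilon^{-2}q^{p+1}$. ∎

### 4.3 Discussion

**Remark 4.4 (Comparison with [10]).** Taking $\ell=0$ in Theorems 3.2(b) and 4.1(b) recovers global convergence for the LQR, under Assumptions 2.1 and 2.3. The constants in [10] contain a factor $\rho^{2T}$ with $\rho>1$. Ours are polynomial in $T$ and $C(K^0)$, although a destabilizing $K^0$ can itself have exponentially large cost. The proofs are unchanged for time-dependent $A,B,W$. If $\mathbb Ex_0=0$, they also apply within the class of purely linear policies, with $\bar x_t=x_t$, since all the vectors in Lemma 3.3 are then centered.

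**Remark 4.5 (Model Mis-specification).** Suppose the samples come from another system, for example one with nonlinear dynamics or dependent noise. Assume its expected cost $\tilde C$ satisfies $|\tilde C-C|\le\theta$ on $\mathcal S^+$, and its sampled costs there satisfy $\|\hat c\|_q\lesssim q^{p/2}$ for all $q\ge2$. The mean of $\hat g^n$ then moves by at most $D\theta/r$. After replacing $\zeta$ by $\zeta/2$ in Lemma 4.3, the proof goes through whenever $\theta\le r\zeta/(2D)$. It gives $\tilde C(K^N)\le\inf_{\mathcal S^+}\tilde C+\epsilon+2\theta$. The tolerance is of order $\epsilon^2$ in case (a) and of order $\epsilon$ in case (b).

The argument also covers a single time-invariant gain, as in [6]. Call $K\in\mathbb R^{k\times(d+1)}$ *stabilizing* if $A-BK^x$ has spectral radius less than one. Let $C_\infty(K)$ be the steady-state value of $\mathbb E\,c(z_t)$ under $u_t=-K\bar x_t$.

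**Theorem 4.6 (Infinite Horizon).** *Let $\nu$ be Gaussian and $W$ invertible. Let $c$ be convex and $L$-smooth on $\mathbb R^{d+k}$, with $c(z)\ge\alpha|z|-\beta$ for some $\alpha>0$. Then every stationary point of $C_\infty$ minimizes it over the stabilizing gains. From any stabilizing gain, gradient descent with a small enough constant step remains stabilizing, and its optimality gap is $O(1/N)$. The convergence is linear if $c$ is strongly convex.*

The proof is in Appendix A.3.

## 5 Necessity of Gaussian Noise

Call a problem *regular* if $T=2$, $x_0=\xi_0$, $WW^\top\succeq I$, and each cost is infinitely differentiable, has bounded Hessian, and is strongly convex jointly in all its arguments. Regular problems satisfy Assumptions 2.2 and 2.3 with $p=2$. Under Gaussian noise, Theorems 3.1, 3.2 and 4.1 therefore all apply to them.

**Theorem 5.1.** *Fix any non-Gaussian law $\nu$ satisfying Assumption 2.1.*

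*(a) There is a regular problem with $d=2$ and $k=1$ that has a non-global local minimizer. From a non-empty open set of initial policies, (3.1) with any small enough step stays a fixed amount above $C^*$.*

*(b) Given a regular problem and $\epsilon>0$, it is NP-hard to find $K$ with $C(K)-C^*\le\epsilon$. This holds even when $1/\epsilon$ and all the arguments of $h$, with $K^0=0$, are bounded by a polynomial in $d$.*

The idea is that memory has value for an affine policy under non-Gaussian noise. The controller can store a linear function of the initial state in a spare coordinate, and choosing what to store is a non-convex problem.

### 5.1 The Value of Memory

The next lemma is a classical type of characterization of the Gaussian law by regression [13]. We include its short proof.

**Lemma 5.2.** *Let $X,X'$ be independent with non-Gaussian law $\nu$. There are a rational $\omega\in(0,1]$ and $\varphi\in\{\cos(\omega\,\cdot),\sin(\omega\,\cdot)\}$ such that*
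$$b:=\mathbb E\Big[\frac{2X-X'}{\sqrt5}\,\varphi(X+2X')\Big]\ne0.$$

*Proof.* Otherwise $\mathbb E[(2X-X')e^{i\omega(X+2X')}]=0$ for all $|\omega|\le1$, by continuity and conjugation. In terms of the characteristic function $\chi$ of $\nu$, this reads $2\chi'(\omega)\chi(2\omega)=\chi(\omega)\chi'(2\omega)$. Near zero, $\psi=\chi'/\chi$ thus satisfies $\psi(2\omega)=2\psi(\omega)$. Hence
$$\psi(\omega)=\lim_{j\to\infty}2^j\psi(2^{-j}\omega)=\omega\psi'(0)=-\omega,$$
so $\chi(\omega)=e^{-\omega^2/2}$ near zero. Since $\nu$ is sub-Gaussian, $\chi$ is entire. Therefore $\nu$ is Gaussian, a contradiction. ∎

Note that $|b|\le1$. Fix a rational $\lambda\in(0,b^2/9]$. For $\Lambda>0$ let $S_\Lambda(v)=\Lambda\sin(v/\Lambda)$, so that
$$|S_\Lambda(v)|\le\min\{|v|,\Lambda\},\quad|S_\Lambda'|\le1,\quad|S_\Lambda''|\le\frac1\Lambda,\quad|S_\Lambda(v)-v|\le\frac{v^2}{2\Lambda}.\tag{5.1}$$

**Construction.** The state is $(s,y)\in\mathbb R^n\times\mathbb R$, and the control is $u=(u^1,\dots,u^n)$. The dynamics are
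$$s_{t+1}=s_t+2\xi^s_{t+1},\qquad y_{t+1}=u_t^1+\xi^y_{t+1}.$$
For $\Lambda\ge3$, the costs are
$$\begin{aligned}c_0&=M|s|^2+\lambda y^2+\lambda|u|^2+\pi(s,u^1),\\c_1&=M|s|^2+\lambda y^2+|u|^2-\lambda(u^1)^2-2\textstyle\sum_i\varphi(s^i)S_\Lambda(u^i),\\c_2&=M|s|^2+\lambda y^2.\end{aligned}$$
The smooth function $\pi$ is chosen below. It has bounded Hessian and satisfies $|\partial_{u^1}^2\pi|\le\lambda$.

The Hessians of $c_0$ and $c_1$ in $u$ are at least $\lambda I$. Let $H$ bound the norms of the Hessians of the functions $c_t-M|s|^2$, and take $M=H+H^2/\lambda$. From $2H|s||u|\le\frac\lambda2|u|^2+\frac{2H^2}\lambda|s|^2$, every $c_t$ has Hessian at least $\frac\lambda2I$. So the problem is regular.

Write $u_0^1=a\cdot s_0+a'y_0+a''$. Up to sign, $a\in\mathbb R^n$ is part of the first row of $K_0$. Define
$$P(K_0)=\mathbb E\,\pi(s_0,u_0^1),\qquad f(\tau)=2\lambda\tau^2-\frac{4b^2\tau^2}{4\tau^2+5}.$$
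By the choice of $\lambda$,
$$f(0)=0,\qquad f(1)\le-2\lambda,\qquad f(\tau)\ge-\tau^2,\qquad f(\tau)\ge\lambda\tau^2-1.\tag{5.2}$$

**Lemma 5.3.** *There is a constant $C_0$ such that $\hat C(K_0):=\min_{K_1}C(K_0,K_1)-C_0$ satisfies*
$$\hat C(K_0)\ge f(|a|)+\lambda(|K_0|^2-|a|^2)+P(K_0)-2n/\Lambda,\tag{5.3}$$
$$\hat C(K_0)\le f(|a|)+P(K_0)+2n/\Lambda\qquad\text{if }|K_0|=|a|.\tag{5.4}$$

*Proof.* The process $s_t$ is uncontrolled, $\mathbb Ey_{t+1}^2=\mathbb E(u_t^1)^2+1$, and $\Sigma_0=I$. So, up to a constant,
$$C(K)=\lambda|K_0|^2+\lambda\big(|a|^2+(a')^2+(a'')^2\big)+P(K_0)+\mathbb E\Big[|u_1|^2-2\sum_i\varphi(s_1^i)S_\Lambda(u_1^i)\Big].$$
By (5.1), the last term lies between the two quantities $\mathbb E[(1\pm1/\Lambda)|u_1|^2-2\sum_i\varphi(s_1^i)u_1^i]$. Their minima over $K_1$ are $-\Psi/(1\pm1/\Lambda)$. Here $\Psi\in[0,n]$ is the sum over $i$ of the squared $L^2$ norm of the projection of $\varphi(s_1^i)$ onto the span of $1$, $y_1$ and the coordinates of $s_1$. The minimum of the last term is therefore within $2n/\Lambda$ of $-\Psi$.

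To compute $\Psi$, let $g=(2s_0-\xi_1^s)/\sqrt5$. This vector has identity covariance, is uncorrelated with $s_1$, and satisfies $s_0=s_1/5+2g/\sqrt5$. The component of $y_1$ orthogonal to $1$ and $s_1$ is thus
$$\iota=\tfrac2{\sqrt5}\,a\cdot g+a'y_0+\xi_1^y.$$
By independence of the coordinates, $\mathbb E[\varphi(s_1^i)\iota]=2a_ib/\sqrt5$. Hence
$$\Psi=\text{const}+\frac{4b^2|a|^2}{4|a|^2+5(a')^2+5},$$
and both bounds follow. ∎

### 5.2 Proof of Theorem 5.1

**Spurious Local Minima.** Take $n=1$ and $\pi(s,u)=\lambda su$, so that $P(K_0)=\lambda a$. Let $a_+$ minimize $f(a)+\lambda a$ over $a\ge0$, and let $v_+$ be the minimum. By (5.2), $v_+\le-\lambda$ and $a_+\ge\sqrt\lambda$. Choose $\Lambda$ so that $2/\Lambda\le\lambda^{3/2}/4$. Applying (5.4) with $a=-a_+$ gives
$$C^*-C_0\le v_+-\tfrac74\lambda^{3/2}.$$

Consider the open set
$$\mathcal O=\{K:\ a>0,\ C(K)-C_0<-\lambda/2\}.$$
It is bounded by Lemma 3.6, and non-empty by (5.4) with $a=a_+$. On the hyperplane $a=0$, (5.3) gives $C-C_0\ge-\lambda/4$. So the closure of $\mathcal O$ is at positive distance from this hyperplane. The minimum of $C$ over that closure is then attained in $\mathcal O$, at a local minimizer of $C$.

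By (5.3), $C-C_0\ge v_+-\lambda^{3/2}/4$ on $\mathcal O$. Hence $C\ge C^*+\lambda^{3/2}$ there. For small $\eta$, a gradient step from $\mathcal O$ does not increase $C$ and is too short to reach $a=0$. So the iterates never leave $\mathcal O$. This proves (a).

**NP-hardness.** We reduce from computing the clique number $j^*$ of a graph with at least one edge, using the cubic form of Nesterov [19]. Index the coordinates of $\mathbb R^n$ by the vertices and edges, and put
$$Q(a)=\sum_{\text{edges }e=\{i,j\}}a_ea_ia_j.$$
The Motzkin–Straus theorem [18] states that the maximum of $\sum_{\text{edges}}x_ix_j$ over the probability simplex is $(1-1/j^*)/2$. Consider unit vectors whose edge coordinates have norm $\tau$. By Cauchy–Schwarz, the maximum of $Q$ over them is $\tau(1-\tau^2)\sqrt{(1-1/j^*)/2}$. Maximizing over $\tau$,
$$Q^*:=\max_{|a|=1}Q(a)=\sqrt{\tfrac2{27}(1-1/j^*)}.\tag{5.5}$$
The values (5.5) for $j^*=1,\dots,n$ are at least $1/(8n^2)$ apart.

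Let $G$ be a large integer depending only on $\nu$. Set
$$\Theta=Gn^3,\qquad\theta=\frac\lambda{9n\Theta^6},\qquad\epsilon=\frac\theta{Gn^2},\qquad\Lambda=\frac{2n}\epsilon,$$
$$\pi(s,u)=-\theta\,S_\Theta(u)^3\,Q(S_\Theta(s)),$$
where $S_\Theta$ acts coordinatewise. By (5.1), $|\pi|\le\lambda/9$ and $|\partial_u^2\pi|\le9n\theta\Theta^4\le\lambda$. The problem is specified by the graph and by rational numbers computable in polynomial time. The quantities $1/\epsilon$, $H$ and $M$ are polynomial in $n$, the strong convexity constant $\lambda/2$ is fixed, and the values and gradients of the costs at the origin are polynomially bounded. Hence so are all the arguments of $h$.

Suppose $C(K)\le C^*+\epsilon$. Compare (5.3) at $K_0$ with (5.4) at any unit vector. This gives
$$f(|a|)+\lambda(|K_0|^2-|a|^2)\le-2\lambda+2\lambda/9+3\epsilon\le-\lambda.$$
By (5.2), $|a|^2\ge\lambda$ and $|K_0|^2\le1/\lambda$.

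We next estimate $P$. In the expansion of $(u_0^1)^3$, only the monomial $6a_ea_ia_j\,s_0^es_0^is_0^j$ has non-zero correlation with $s_0^es_0^is_0^j$, because the coordinates are independent and centered. Hence $\mathbb E[(u_0^1)^3Q(s_0)]=6Q(a)$. In each term of $\pi$, replace the six factors $S_\Theta(v)$ by $v$, one at a time. By (5.1), Hölder's inequality and (2.5),
$$|P(K_0)+6\theta Q(a)|\le c_\nu\,\theta n/\Theta\qquad\text{whenever }|K_0|^2\le1/\lambda,$$
where $c_\nu$ depends only on $\nu$ and the fixed number $\lambda$.

Let $a^*$ attain (5.5). Compare (5.3) at $K_0$ with (5.4) at the vector $|a|a^*$. The terms $f(|a|)$ cancel, leaving
$$6\theta|a|^3\big(Q^*-Q(a/|a|)\big)\le3\epsilon+\frac{2c_\nu\theta n}\Theta=\frac{(3+2c_\nu)\theta}{Gn^2}.$$
Since $|a|^3\ge\lambda^{3/2}$, for large $G$ we obtain $0\le Q^*-Q(a/|a|)\le1/(20n^2)$. Rounding $Q(a/|a|)$ to the nearest value of the form (5.5) recovers the clique number. This proves (b). ∎

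## Appendix A Proofs of Technical Results

### A.1 Proof of Lemma 2.4

Let $y\ne0$ and $R=1+|z|+|y|$. The function $s\mapsto c_t(z+sy/|y|)$ is convex, and its absolute value is at most $\beta(2R)^p$ on $[-R,|y|+R]$. Its average slope on $[0,|y|]$ lies between its average slopes on $[-R,0]$ and on $[|y|,|y|+R]$. Both have absolute value at most $2\beta(2R)^p/R$. This gives (2.4).

A linear form $a\cdot\xi$ has variance $|a|^2$ and is sub-Gaussian with variance proxy $\kappa^2|a|^2$, where $\kappa\ge1$. The standard moment bound gives the first inequality of (2.5) for scalar $Y$. For vectors, use $\|Y\|_q^2\le\sum_j\|Y_j\|_q^2$. The second inequality follows from the first and Hölder's inequality $\|Y\|_2^3\le\|Y\|_1\|Y\|_4^2$. ∎

### A.2 Proof of Lemma 3.6

*Bounds on $\mathcal S$.* For $K\in\mathcal S$, Assumption 2.3 gives $\alpha\,\mathbb E|z|\le C(K^0)+1+(T+1)\beta$. By (2.5), $\|z\|_2\lesssim1$.

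Let $\Gamma_sw$ be the change in $z$ when a vector $w$ is added to $x_s$. Then
$$z=\mathbb Ez+\Gamma_0W_0\xi_0+\sum_{s=1}^T\Gamma_sW\xi_s,\qquad\text{so}\qquad\sigma^2\sum_s|\Gamma_s|^2\le\|z\|_2^2.$$
The response $\mathcal G_Kv$ equals $v$, placed in the control coordinates, plus $\sum_t\Gamma_{t+1}Bv_t$. Hence
$$\|\mathcal G_K\|\le1+\|B\|\,\|z\|_2/\sigma\le g$$
for a number $1\le g\lesssim1$ that is uniform on $\mathcal S$. Set $r_0=1/(2g)$.

*Bounds on $\mathcal S^+$.* Let $K'=K+\Delta$. If $y=\mathcal G_{K'}v$, then (3.2) shows $y=\mathcal G_K(v-\Delta^xy^x)$. Also, (3.3) with the two policies exchanged reads $z-z'=\mathcal G_{K'}(\Delta\bar x)$. So for all $K,K'$,
$$\|\mathcal G_{K'}-\mathcal G_K\|\le\|\mathcal G_K\|\,\|\mathcal G_{K'}\|\,|\Delta|,\qquad|z'-z|\le\|\mathcal G_{K'}\|\,|\Delta|\,(1+|z|).\tag{A.1}$$
For $K\in\mathcal S$ and $|\Delta|\le r_0$, the first inequality gives $\|\mathcal G_{K'}\|\le2g$. The second then gives $\|z'\|_2\lesssim1$.

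The covariance of $x_t$ is at least $\sigma^2I$. Hence, for $a\in\mathbb R^d$ and $b\in\mathbb R$,
$$\mathbb E(a\cdot x_t+b)^2\ge\sigma^2|a|^2+(a\cdot\mathbb Ex_t+b)^2.$$
On the other hand,
$$|a|^2+b^2\le(1+2|\mathbb Ex_t|^2)|a|^2+2(a\cdot\mathbb Ex_t+b)^2.$$
Thus $\|\Sigma_t^{-1}\|\lesssim1$ on $\mathcal S^+$, and $|K_t|^2\le\|\Sigma_t^{-1}\|\,\mathbb E|u_t|^2\lesssim1$. This proves part 1. Since $C$ is continuous, $\mathcal S$ is compact.

*Lipschitz bounds.* By (A.1), the maps $K\mapsto\mathcal G_K$ and $K\mapsto z\in L^2$ are Lipschitz on $\mathcal S^+$ with constants $\lesssim1$. The claims for $C$ follow from Assumption 2.2, (2.4), (2.5) and the Cauchy–Schwarz inequality.

The field $V_t=-\mathbb E[(K_t-K_t^*)\bar x_t^*\bar x_t^\top]\Sigma_t^{-1}$ is a product of factors that are bounded and Lipschitz with constants $\lesssim1$. For the last factor, use $\Sigma'^{-1}-\Sigma^{-1}=\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}$. This proves part 2.

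Finally, suppose the $c_t$ are $L$-smooth. Then $\|\nabla c(z)\|_2\lesssim1$ by (2.4) and (2.5). Also $\|\nabla c(z')-\nabla c(z)\|_2\le L\|z'-z\|_2$, because $z_t'-z_t\in\mathcal Z_t$. So each factor in (3.4) is bounded and Lipschitz with constants $\lesssim1$, which proves part 3. ∎

### A.3 Proof of Theorem 4.6

Drive all policies by one two-sided noise sequence, and let $z$ be the stationary trajectory of $K$. Put $F=A-BK^x$. The series for $z_0$ converges geometrically, locally uniformly in $K$, so $K\mapsto z_0\in L^2$ is smooth on the open set of stabilizing gains. Hence $\nabla C_\infty$ is locally Lipschitz.

On a sublevel set, the arguments of Appendix A.2 bound $\|z_0\|_2$, $\|\Sigma_0^{-1}\|$ and $|K|$. They also bound $\sum_{j\ge0}|F^j|^2$, because $\sum_j|F^jW|^2\le\|z_0\|_2^2$. This last bound passes to limits, so limit points are stabilizing. Sublevel sets are therefore compact, and a minimizer $K^*$ exists.

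Define $v$, $V$, $\rho$ and $e$ by (3.3) and (3.5), using the control of $K^*$, where $\mathcal G_K$ now denotes the stationary response. By stationarity, $V_t$ does not depend on $t$, so it is an admissible direction. We have
$$e^x_{t+1}=Fe_t^x+B\rho_t,\qquad\bar x_{t+1}=\bar F\bar x_t+(W\xi_{t+1},0).$$
Here $\bar F$ is block upper triangular with diagonal blocks $F$ and $1$, so its powers are bounded. Since $\mathbb E[\rho_t\bar x_t^\top]=0$ and $\xi_{t+1}$ is independent of the past, the matrix $X=\mathbb E[e_t^x\bar x_t^\top]$ satisfies $X=FX\bar F^\top$. Iterating gives $X=0$.

As in Lemma 3.3, $e_t$ is then centered and independent of $z_t$. If $\mu\ge0$ is the strong convexity constant of $c$, it follows that
$$\langle\nabla C_\infty(K),V\rangle\le C_\infty(K^*)-C_\infty(K)-\frac\mu2\|z_0^*-z_0\|_2^2.$$
This proves that stationary points are optimal. On a sublevel set, $|V|$ is at most a constant times $\|z_0^*-z_0\|_2$, which is bounded. So the optimality gap is at most a constant times $|\nabla C_\infty|$, and at most a constant times $|\nabla C_\infty|^2$ if $\mu>0$. The proof of Theorem 3.2 now applies on a compact neighborhood of the sublevel set that consists of stabilizing gains. ∎
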